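# Solving nonnegative continuous-time linear programs with time-dependent analytic matrices in polylogarithmic time under a Fuchs condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study continuous-time linear programs with piecewise analytic data, nonnegative time-dependent matrices $B(t)$ and $K(t,s)$, a nonnegative right-hand side, and Levinson's positivity condition on $B$. We assume that the turning points, which are the zeros of finitely many determinants, satisfy a Fuchs condition. This holds whenever the zeros are simple. Every fixed problem of this kind has feasible primal and dual solutions with duality gap at most $\varepsilon$ that are piecewise polynomials with $(\log 1/\varepsilon)^{O(1)}$ coefficients. If the data are polynomial-time computable, an adaptive partition finds them in $(\log 1/\varepsilon)^{O(1)}$ bit operations. The kernel need not be separable, and nothing is assumed about the optimal solutions. The Fuchs condition cannot be omitted: a problem with polynomial data requires $\Omega(\varepsilon^{-1/4})$ coefficients.

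**Keywords:** continuous-time linear programming; time-dependent matrices; adaptive partition; error bound; turning points

**Mathematics Subject Classification:** 90C05, 90C60, 49M25

## 1. Introduction

Continuous-time linear programming began with Bellman's bottleneck problem [2]. Tyndall [18] proved a duality theorem for constant matrices, and Levinson [11] proved one for time-dependent matrices. Perold [13] studied a continuous-time simplex method. For the separated subclass, Pullan [14] described the optimal solutions. Weiss [19] and Shindin and Weiss [16] gave finite algorithms for separated problems with constant coefficients and for a measure-valued extension.

General problems are solved approximately. Buie and Abrham [3] used equal subintervals. Fleischer and Sethuraman [7] obtained, for fluid networks, a cost polynomial in the reciprocal of the relative error. Bampou and Kuhn [1] used piecewise polynomials and proved convergence under Slater-type conditions.

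Wu [20] treated time-dependent piecewise continuous matrices. He fitted an unequal partition to the discontinuities and derived a computable error bound from the discretized dual. In his example this bound is about $0.46/n$ for $n$ subintervals, so each further digit needs ten times as many subintervals.

We ask whether a better partition can make the cost polynomial in the number of digits, as it is for finite linear programs. Raising the polynomial degree does not suffice, because optimal solutions have singularities at unknown times. Optimal controls may even switch infinitely often. Caponigro *et al.* [4] obtain rates for such chattering problems under an assumption on how the switching times accumulate.

Theorem 6.1 gives a positive answer for each fixed problem in Levinson's class whose data are piecewise analytic, polynomial-time computable and Fuchsian at the turning points. The Fuchs condition holds for generic $B$, whatever $K$ may be, and it holds in Wu's example. The kernel may have infinite rank, in which case the system has no finite-dimensional state. Theorem 6.2 shows that, without the Fuchs condition, time dependence can force exponentially more pieces. We know of no published polylogarithmic bound for this class. Our exponent is large and depends on the problem. Unlike [20], we require a nonnegative right-hand side.

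The main step is to show that few subintervals need refinement. If there were many, two times would carry almost the same local data. Gluing these times would give an almost exact periodic primal-dual pair, and such a pair cannot contain a significant switch.

Several ingredients come from earlier work:

- The gluing argument is an approximate analogue of the non-repetition of bases in [19].
- The cancellation estimate follows the idea of compensated compactness [5, 12].
- We use bases of maximal volume [9], determinants of operators [6, 15], and row differentiation as in [17].
- The repair of infeasible solutions adapts the comparison arguments of [11, 20].

Section 2 states the assumptions, and Section 3 defines the discretization. Section 4 estimates the error, and Section 5 counts the subintervals that need refinement. Section 6 contains the procedure, the main theorem and the counterexample.

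## 2. Formulation and motivation

Put $(Az)(t)=B(t)z(t)-\int_0^tK(t,s)z(s)\,ds$, where $B$ and $K$ are $p\times q$ matrices, and let $A^*$ be the adjoint. We consider

$$\text{(CLP)}\qquad \max\ J(z)=\int_0^Ta\cdot z\,dt\quad\text{subject to}\quad Az\le c,\ \ z\ge0,$$

$$\text{(DCLP)}\qquad \min\ J^*(w)=\int_0^Tc\cdot w\,dt\quad\text{subject to}\quad A^*w\ge a,\ \ w\ge0.$$

The unknowns are bounded and measurable, and the constraints hold almost everywhere. Rational points divide $[0,T]$ into finitely many *pieces*, and $T$ is rational. We use the following conditions.

- **(A1)** The functions $a,c,B$ extend analytically to a neighborhood of each closed piece. So does $K$ on each product of two closed pieces.
- **(A2)** We have $B,K,c\ge0$. No column of $B(t)$ vanishes, and every positive entry of $B(t)$ is at least a constant $\sigma_0>0$.
- **(A3)** Rational piecewise polynomials of degree $O(n)$ that approximate the data within $2^{-n}$ can be computed in time polynomial in $n$.

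The approximations in (A3) exist by (A1), so (A3) matters only for the running time.

Let $m=p+q$. For any $z$ and $w$, the $\mathbb R^m$-valued functions $u^\circ=(z,c-Az)$ and $v^\circ=(A^*w-a,w)$ satisfy

$$J^*(w)-J(z)=\int_0^Tu^\circ\cdot v^\circ\,dt.\tag{2.1}$$

Let $D=d/dt$. A *Volterra operator* is the sum of a differential operator and an operator $f\mapsto\int^tL(t,s)f(s)\,ds$, with analytic coefficients and kernel. It acts locally on distributions that vanish to the left. Expanding $L$ in powers of $t-s$ gives a formal series $\sigma(t)D^o+(\text{lower powers})$. We call $o\in\mathbb Z$ the order and $\sigma$ the principal coefficient.

On each piece, the formal series with meromorphic coefficients form a skew field on which the symbol $\sigma\xi^o$ is multiplicative. By Dieudonné's theorem [6], the product of the symbols of the pivots in Gaussian elimination is, up to sign, a well-defined multiplicative function of an invertible matrix. We call it the determinant.

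Let $\mathbf A=[A,\ \mathrm{Id}]$. A set $\beta$ of $q$ column indices is a *basis* if the complementary submatrix $\mathbf A_{\beta^c}$ is invertible. Write its determinant as $\Delta_\beta=\delta_\beta(t)\xi^{-o_\beta}$. The *tableau* of $\beta$ is $H=-\mathbf A_{\beta^c}^{-1}\mathbf A_\beta$. By multiplicativity, a nonzero entry $H_{ji}$, with $j\notin\beta$ and $i\in\beta$, has symbol

$$\sigma_{ji}\xi^{o_{ji}}=\pm\Delta_{\beta-i+j}/\Delta_\beta.\tag{2.2}$$

The determinants can be found by row differentiation. If the order-zero part of $\mathbf A_{\beta^c}$ is identically singular, multiply locally by an invertible analytic matrix to annihilate one of its rows, and differentiate that row. All entries still have order at most zero, so the determinant does too. Its order has risen by one, so the process stops. Near each point of the closed piece we obtain

$$\mathbf A_{\beta^c}^{-1}=(\widehat B-\widehat{\mathcal K})^{-1}\mathcal L.\tag{2.3}$$

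Here $\mathcal L$ is a differential operator, $\widehat{\mathcal K}$ is an integral operator, everything is analytic, and $\det\widehat B$ is $\delta_\beta$ times a nonvanishing function.

The zeros of the $\delta_\beta$ are the *turning points*. Let $\mathcal D$ be the finite set of turning points and endpoints of pieces, and put $d(t)=\operatorname{dist}(t,\mathcal D)$. Off $\mathcal D$, the tableau entries are Volterra operators by (2.3). The *Fuchs condition* says that their lower-order terms do not dominate at scale $d$.

- **(F)** There is a constant $C$ with the following property. For each $t_0\notin\mathcal D$ and each nonzero tableau entry, write $d(t_0)^{o_{ji}}H_{ji}/\sigma_{ji}(t_0)$ in the variable $(t-t_0)/d(t_0)$. Then its coefficients and kernel are holomorphic and bounded by $C$ on the disc and bidisc of radius $1/C$.

**Proposition 2.1.** *Assume (A1). If every $\delta_\beta$ has only simple zeros on its closed piece, then (F) holds.*

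*Proof.* By compactness it suffices to work on one side of a point of $\mathcal D$, say $0$. Say that an operator has *weight at least* $\omega$ if, in the variable $t/t_0$, its coefficients and kernel are $O(t_0^\omega)$ on a fixed complex neighborhood of $1$. Weights add under composition. An operator of order $o$ that is analytic at $0$ has weight at least $-o$. The weight is at least $1-o$ if its principal coefficient vanishes at $0$.

Let a tableau entry $H_{ji}$ have order $o$, and let $\sigma_{ji}$ have order $k\in\{-1,0,1\}$ at $0$. We need weight at least $k-o$. If $\delta_\beta(0)\ne0$, the entry is analytic and we are done.

Otherwise $k\le0$, and $\widehat B$ is analytically equivalent to $\operatorname{diag}(1,\dots,1,t)$. Block elimination in (2.3) gives
$$H_{ji}=H_0+H_1P^{-1}H_2,$$
where $H_0,H_1,H_2$ and $P=t+(\text{order}\le-1)$ are scalar operators analytic at $0$. The Neumann series shows that $P^{-1}$ has weight at least $-1$.

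If the principal coefficient of $H_1$ vanishes at $0$, write $H_1=H'P+(\text{lower order})$ and move $H'H_2$ into $H_0$. Treat $H_2$ in the same way. Repeat until $H_1H_2$ has order $o'<o$ or neither principal coefficient vanishes at $0$.

If $o'\ge o$ at the end, then the principal coefficient of $H_1P^{-1}H_2$ has a pole that $H_0$ cannot cancel. This forces $o'=o$ and $k=-1$. In either case $H_0$ has order at most $o$, and the weight is at least $\min(-o,-o'-1)\ge k-o$. ∎

**Remark 2.1.** Condition (F) holds in the following situations.

- Every minor of $B$ is not identically zero and has only simple zeros, and $K$ is arbitrary. By Sard's theorem, this is so after adding almost any constant matrix to $B$.
- The problem is the example of [20, Section 6.4]. Its only turning point is $0$, where $A_{12}=-t^3D^{-1}t^2$ and $A_{21}=-3t^2D^{-1}\sin t$. Each tableau entry is a product of these operators, their inverses, and analytic operators with nonvanishing principal coefficient. Every factor has the required weight.

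Let $U\in\mathbb R^m$ be positive, $\rho>0$ and $t\notin\mathcal D$. Call $\beta$ *adapted* to $(U,\rho)$ at $t$ if it maximizes $|\delta_\beta(t)|\rho^{o_\beta}\prod_{j\notin\beta}U_j$. By (2.2), an adapted basis satisfies

$$|\sigma_{ji}(t)|\,\rho^{-o_{ji}}\,U_i\le U_j\qquad(i\in\beta,\ j\notin\beta).\tag{2.4}$$

## 3. Discretization

Until Section 6.2 we assume (A1), (A2) and (F). Let
$$\varepsilon=2^{-\kappa},\qquad \mu=4^{-\kappa},\qquad N=\kappa^2,$$
where the integer $\kappa$ is large. The letters $C$ and $c_0$ denote positive constants depending on the problem. The letter $\Pi$ denotes a factor bounded by $\kappa^C$. A quantity is *negligible* if it is eventually smaller than every fixed power of $\mu$.

We use four parameters
$$Q\ll\eta^{-1}\ll Z\ll n.$$
Each is a power of $2^{10}$ comparable to a fixed power of $\kappa$. The exponents are chosen large in the displayed order. The exponents hidden in $\Pi$ do not depend on these choices.

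The *initial partition* consists of the maximal dyadic subintervals $I$ of the pieces with $|I|\le\mu+\operatorname{dist}(I,\mathcal D)/Z$. Here the points of $\mathcal D$ may be replaced by approximations within $\mu$. This partition has $O(Z\kappa)$ intervals. The *core* is the set $\{d\ge Z\mu\}$, and its complement has measure $O(Z\mu)$.

Let $\mathcal P$ be a dyadic refinement of the initial partition, with $M$ *cells* of length at least $\mu/2$. Define the 1-Lipschitz function
$$h(t)=\min_{I\in\mathcal P}\bigl(|I|+\operatorname{dist}(t,I)\bigr)\le2\mu+d(t)/Z.$$
The *mesh* consists of the maximal dyadic intervals $I'$ with $|I'|\le n^{-3}\min_{I'}h$. Their number is $O(n^3\int dt/h)=O(n^3M\kappa)$. Let $\mathcal S$ be the space of piecewise polynomials of degree at most $n$ on the mesh.

Divide each piece into $2^n$ equal steps. A *step function* will mean a function that is constant on these steps. Let $\tilde a,\tilde c,\tilde A$ be formed from the approximations in (A3), and let $\Lambda$ be a large constant. We define two linear programs over step functions $u=(z,y)$ and $v=(x,w)$ with all components in $[-\mu,\Lambda]$:

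$$\text{(P)}\qquad\max\int\tilde a\cdot z\quad\text{subject to}\quad \tilde Az+y-\tilde c\perp\mathcal S^p,$$

$$\text{(D)}\qquad\min\int\tilde c\cdot w\quad\text{subject to}\quad \tilde A^*w-x-\tilde a\perp\mathcal S^q.$$

These problems are not dual to each other. Put $\Gamma=\operatorname{val}(\mathrm P)-\operatorname{val}(\mathrm D)$.

**Proposition 3.1.** *The following hold.*

(i) *Both problems are feasible. There are feasible solutions $z$ of (CLP) and $w$ of (DCLP) with*
$$J^*(w)-J(z)\le\Gamma+C2^{-n}.$$
*They are piecewise polynomials whose degrees and numbers of pieces are polynomial in $n$ and $M$.*

(ii) *Under (A3), these solutions and the two values can be computed in time polynomial in $n$ and $M$. So can the maximum of the integral of one component over a rational interval, taken over either feasible set with a bound on its objective.*

*Proof.* (i) For $g\in\mathcal S^q$ put $f=(g,\tilde c-\tilde Ag)$, and let $f_*$ be its average on steps. By linear programming duality, $\operatorname{val}(\mathrm D)$ is the supremum over $g$ of
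$$\mathcal F(g)=\int\tilde a\cdot g-\Lambda\|f_*^-\|_1-\mu\|f_*^+\|_1.$$
Markov's inequality gives $\|f-f_*\|_1\le\mu^2\|f\|_1$. Hence
$$\mathcal F(g)\le\int\tilde a\cdot g-\tfrac\Lambda2\|f^-\|_1-\tfrac\mu2\|f\|_1.\tag{3.1}$$

The function $g$ violates the constraints of (CLP) by at most
$$\omega=|f^-|_1+C2^{-n}(1+|g|_1+\|g\|_1).$$
Let $\nu$ bound the row and column sums of $K$. Fix a rational polynomial $\psi\ge1$ with $\sigma_0\psi\ge1+\nu\int_0^t\psi$. For a large constant $C'$, put $\varrho=C'(\omega+\nu\|\omega\|_1\psi)$. Then
$$\sigma_0\varrho\ge\sigma_0C'\omega+\nu\int_0^t\varrho.$$

We claim that $z=(g-\varrho\mathbf 1)^+$ is feasible. A row with $(Bz)_i=0$ holds because $c,K\ge0$. In any other row, some $j$ has $B_{ij}\ge\sigma_0$ and $z_j=g_j-\varrho$. Therefore
$$(Bz)_i\le(Bg^+)_i-\sigma_0\varrho\le c_i+\int_0^t(Kg)_i-\nu\int_0^t\varrho\le c_i+\int_0^t(Kz)_i.$$
Since $\|z-g\|_1\le C\|\omega\|_1$, inequality (3.1) gives $J(z)\ge\mathcal F(g)-C2^{-n}$ when $\Lambda$ is large.

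The same argument applies to the multipliers $g\in\mathcal S^p$ of (P), with time reversed and $w=g+\varrho\mathbf 1$. Weak duality (2.1) now bounds both Lagrangian duals, so (P) and (D) are feasible. Optimal multipliers give the required pair. The norms in $\varrho$ may be replaced by rational upper bounds within a factor of two. The pieces then have rational coefficients and algebraic endpoints.

(ii) Only polynomially many linear functionals of the step functions occur. The image of the box under these functionals is a rational polytope whose vertices have polynomial size.

To optimize a linear function over this polytope, one finds the signs of piecewise polynomials in the step index and sums polynomials over ranges of integers. Root isolation and the formulas for power sums do this in polynomial time. The same computation evaluates $\mathcal F$ and a supergradient.

For rational polyhedra of polynomially bounded vertex or facet size, optimization and separation are polynomial-time equivalent [8, Theorem 6.4.9]. Apply this to the polytope, to its intersections with the stated constraints, and to the hypograph of $\mathcal F$. The multipliers of (P) are found in the same way. ∎

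Put $\bar u=u+2\mu\mathbf 1$ and $\bar v=v+2\mu\mathbf 1$ on $[0,T]$, and extend them by zero. On $[0,T]$ they are at least $\mu$ and dominate $|u|$ and $|v|$. Define
$$U(t,\rho)=\int_{t-\rho}^{t+\rho}\bar u,\qquad V(t,\rho)=\int_{t-\rho}^{t+\rho}\bar v,\qquad E=\frac{U\cdot V}{\rho},\qquad e=\frac{U\cdot V}{\rho^2}.$$
Thus $E(t,\rho)$ measures the failure of complementarity at scale $\rho$.

When $\Gamma>0$, let $\mathcal U$ be the set of feasible solutions of (P) with objective at least $\operatorname{val}(\mathrm D)$. Let $\mathcal V$ be the set of feasible solutions of (D) with objective at most $\operatorname{val}(\mathrm P)$. The *indicator* of a cell $I$ with center $t_I$ is
$$\iota(I)=\frac1{2|I|}\max_i\Bigl(\max_{\mathcal U}U_i(t_I,2|I|)\cdot\max_{\mathcal V}V_i(t_I,2|I|)\Bigr)\le C|I|.$$

**Remark 3.1.** The sets $\mathcal U$ and $\mathcal V$ are convex and nonempty. They shrink when $\mathcal P$ is refined, so the indicator of an undivided cell never increases.

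## 4. Estimation of the error

Fix feasible solutions $u$ of (P) and $v$ of (D). Form $u^\circ$ and $v^\circ$ from their components $z$ and $w$.

We write $G=O_\rho(X)$ if
$$|G^{(j)}|\le X\,\Pi^{j+1}(j!)^2\rho^{-j}\qquad\text{for all }j\ge0.$$
Such bounds are stable under products and differentiation, with the natural change of $X$. All smooth cutoffs are taken in this Gevrey class.

Call $G$ *resolved* if on each mesh interval $I'$ it is $O_\rho(\mu^{-C})$ for some $\rho\ge\min_{I'}h/n$. Taylor's theorem puts a resolved function within $\mu^{-C}2^{-n}$ of $\mathcal S$. Hence

$$\int G\,(u-u^\circ)\ \text{ and }\ \int G\,(v-v^\circ)\ \text{ are negligible for resolved }G.\tag{4.1}$$

Fix an even Gevrey bump $\varphi\ge0$ of integral one, supported in $[-1,1]$ and positive inside. Put $\varphi_\rho=\rho^{-1}\varphi(\cdot/\rho)$.

We also need kernels $S_\rho=O_\rho(1/\rho)$, supported in $[-\rho,\rho]$, that reproduce polynomials of degree less than $N$. By Markov's inequality, convolution with $\varphi_{N^{-3}}$ is within $1/2$ of the identity on these polynomials, in the supremum norm on $[-\frac12,\frac12]$. Its inverse followed by evaluation at $0$ is therefore represented by a polynomial $\pi$ of $L^2$ norm $O(N)$. Take $S_1=\varphi_{N^{-3}}*(\pi1_{[-1/2,1/2]})$ and rescale.

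### 4.1. Local relations

Let $d=d(t_0)\ge\mu$. The *chart* at $t_0$ is an interval around $t_0$ of radius $d/C$. The contributions of the past of $z$ and the future of $w$ are analytic on it. So, for each basis, the functions
$$u_j^\circ-\sum_{i\in\beta}H_{ji}u_i^\circ\qquad\text{and}\qquad v_i^\circ+\sum_{j\notin\beta}H_{ji}^*v_j^\circ$$
are analytic there. The integrals start, or end, at a mesh point $t_1$ near an end of the chart.

Fix $k_0\ge3+\max|o_{ji}|$. Apply $D^{k_0}$ to the first expression and $(-D)^{k_0}$ to the second. With $f$ standing for $u$ or $v$, we obtain boundedly many *relations*
$$\sum_iP_if_i^\circ+\sum_i\int_{t_1}^tL_i(t,s)f_i^\circ(s)\,ds=F(t).$$
Here $P_i$ is a differential operator of order $n_i\ge3$ with leading coefficient $\sigma_i$, and one $\sigma_i$ equals $\pm1$.

By (F), the coefficient of $D^{n_i-l}$ in $P_i$ is $O(|\sigma_i(t_0)|d^{-l})$, and $L_i=O(|\sigma_i(t_0)|d^{-n_i-1})$. These bounds and $|F|\le\mu^{-C}$ hold for $t$ in a complex disc $\mathbb D$ around $t_0$ of radius comparable to $d$. We shrink $\mathbb D$ so that each $|\sigma_i|$ varies by at most a factor of two, and we work in its middle half.

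For each relation and each interval $Y$, define
$$g_s(t)=F(t)-\sum_i\int_{t_1}^sL_i(t,s')f_i(s')\,ds',\qquad\gamma(t)=g_t(t),$$
$$W(Y,\rho)=\sum_i|\sigma_i(t_0)|\rho^{-n_i}\int_Y\bar f_i.$$
For $s,s'\in Y$ we have

$$\sup_{\mathbb D}|g_s-g_{s'}|\le\nu(Y):=\frac{C\,W(Y,d)}{d}\le\frac{C\,W(Y,|Y|)}{d}.\tag{4.2}$$

The set function $\nu$ is additive. In all uses below $W\ge\mu^C$, so $W$ absorbs negligible terms.

**Lemma 4.1.** *For each relation there are boundedly many numbers $X_l(\alpha)$ at each mesh point $\alpha$ with the following property. For mesh points $\alpha<\alpha'$ and smooth $G$ resolved on $[\alpha,\alpha']$, up to a negligible error,*

$$\sum_i\int_\alpha^{\alpha'}f_i\,P_i^*G=\int_\alpha^{\alpha'}\gamma G+\sum_l\bigl(X_l(\alpha)G^{(l)}(\alpha)-X_l(\alpha')G^{(l)}(\alpha')\bigr).\tag{4.3}$$

*If $Y$ has length $\rho$ and $h\le n\rho$ on $Y$, then*

$$\sup_Y|\gamma|\le\Pi\,W(Y,\rho)/\rho,\qquad|X_l(\alpha)|\le\Pi\rho^l\,W(Y,\rho).\tag{4.4}$$

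*The second bound applies when $\alpha$ is the left endpoint of $Y$.*

*Proof.* Define $\gamma^\circ$ as $\gamma$, with $f^\circ$ in place of $f$. The distribution $\sum P_i(1_{t>\alpha}f_i^\circ)-1_{t>\alpha}\gamma^\circ$ is supported at $\alpha$, and its coefficients define the $X_l(\alpha)$. This gives (4.3) exactly for $f^\circ$ and $\gamma^\circ$. Fubini's theorem and (4.1) let us pass to $f$ and $\gamma$.

By (4.2), $\gamma$ differs on $Y$ by $O(W/\rho)$ from a single $g_s$. That function differs negligibly from a polynomial $\pi$ of degree $N$. Let $\chi$ be a cutoff in $Y$ that equals one except within $\rho N^{-3}$ of the ends. Markov's inequality gives
$$\int\chi\pi^2\ge\rho\,\sup_Y|\pi|^2/\Pi.$$
Taking $G=\chi\pi/\sup_Y|\pi|=O_\rho(1)$ in (4.3) proves the first bound. For the second, take $G=((t-\alpha)/\rho)^l$ times a cutoff that equals one near $\alpha$. ∎

The next definition and the next two lemmas concern any positive bounded pair $(\bar u,\bar v)$, with $U,V,E,e$ defined as above.

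**Definition 4.1.** A *window* $(t,R)$ is *$Q$-compatible* if, for some $t_*\notin\mathcal D$, every relation satisfies

$$\Bigl|\sum_i\sigma_i(t_*)\int\bar f_i\,(-D)^{n_i}G\Bigr|\le\Pi Q^{-3}\sum_i|\sigma_i(t_*)|\rho^{-n_i}\int_{t-R}^{t+R}\bar f_i.\tag{4.5}$$

This is required for all $R/Q^2\le\rho\le R/Q$ and all $G=O_\rho(1)$ of integral zero supported in $[t-R/2,t+R/2]$.

**Remark 4.1.** For the pair obtained from (P) and (D), a window is $Q$-compatible if $d(t)\ge\mu$, $R\le d(t)/Q^3$, and $h\le nR/Q^2$ on it. To see this, use (4.3) with $t_*=t_0=t$. The constant $2\mu$ does not affect the left side of (4.5). Freezing the leading coefficients and dropping the others has relative cost $\Pi R/d$. By (4.4) and $n_i\ge3$, the term $\int\gamma G$ has relative cost $\Pi Q^{-3}$.

### 4.2. Cancellation

Let $R(\cdot)$ be a constant or the function $h/\sqrt n$. A *chain* is a sequence $s_k$ with $R_k/8\le s_{k+1}-s_k\le R_k/4$, where $R_k=R(s_k)$, such that

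$$U(s,\rho)\le C\frac\rho{R_k}U(s_k,R_k),\qquad V(s,\rho)\le C\frac\rho{R_k}V(s_k,R_k)\tag{4.6}$$

for $s\in\{s_k,s_{k+1}\}$ and $\rho\le R_k/8$. We call $[s_k,s_{k+1}]$ a *link*.

Chains exist. Restrict the $2m$ components to $[s_k-R_k/8,s_k+R_k/2]$. By the Hardy–Littlewood weak-type inequality, we can choose $s_{k+1}$ where all their maximal functions are at most $C$ times their averages. The first point is chosen in the same way.

**Lemma 4.2.** *Let $Y=[s_k,s_{k+1}]$ be a link whose window $(s_k,R)$, $R=R_k$, is $Q$-compatible. Put $r=R/Q^2$ and $E=E(s_k,R)$. Then*

$$\Bigl|\int_Y\bigl((S_r-S_{2r})*\bar u\bigr)\cdot\bar v\Bigr|\le\frac{\Pi E}Q,\qquad \int_Y(S_r*\bar u)\cdot\bar v\ge c_0\int_Ye(t,r/4)\,dt-\frac{\Pi E}Q.\tag{4.7}$$

*Proof.* Write $U,V$ for the masses of the window. Let $r\le\rho\le Qr$. Let $\Phi=O_\rho(1/\rho)$ be supported in $[-4\rho,4\rho]$ and annihilate polynomials of degree less than $N$. We first prove

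$$\Bigl|\int_Y(\Phi*\bar u)\cdot\bar v\Bigr|\le\Pi E/Q.\tag{4.8}$$

Write $\Phi=D^{k_0+1}\Theta$ with $\Theta=O_\rho(\rho^{k_0})$ supported in the same interval. Choose $\beta$ adapted to $(U,\rho)$ at $t_*$, and put $\theta_i=\Theta*\bar u_i$. Apply (4.5) to the primal relations, with $G$ a reflected translate of $\Theta'$. By (2.4),
$$\Phi*\bar u_j=\sum_{i\in\beta}\sigma_{ji}(t_*)D^{k_0+1+o_{ji}}\theta_i+O(\Pi Q^{-3}U_j/\rho)\qquad(j\notin\beta).$$
The total error from this substitution is at most $\Pi Q^{-3}U\cdot V/\rho\le\Pi E/Q$.

Replace $1_Y$ by a cutoff $\chi=O_\rho(1)$, and move $\chi$ inside the derivatives. The changes lie within $\rho$ of the ends of $Y$. By (4.6) and (2.4), they cost at most $\Pi(\rho/R)^2U\cdot V/\rho\le\Pi E/Q$. What remains is
$$\sum_{i\in\beta}\int\Bigl(\bar v_iD^{k_0}G_i+\sum_{j\notin\beta}\sigma_{ji}(t_*)\bar v_jD^{k_0+o_{ji}}G_i\Bigr),\qquad G_i=(\chi\theta_i)'=O_\rho(\rho^{k_0-1}U_i).$$
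These are the dual relations. So (4.5) and (2.4) bound the sum by $\Pi Q^{-3}U\cdot V/\rho$. This proves (4.8), and with it the first assertion.

For the second assertion, sum over $\rho=r,2r,\dots,Qr/2$ in the identity
$$S_r-\varphi_r=(\varphi_r*S_r-\varphi_r)+\sum_\rho(\mathrm{Id}-\varphi_r*)(S_\rho-S_{2\rho})+(\mathrm{Id}-\varphi_r*)S_{Qr}.$$
Estimate (4.8) covers every term except the last. Since $\varphi$ is even, the last term is bounded by $\Pi/(Q^3r)$, so it also contributes at most $\Pi E/Q$.

Finally, $\varphi_r\ge c_0/r$ on $[-r/2,r/2]$. Hence $\int_Y(\varphi_r*\bar u)\cdot\bar v$ dominates a constant times the integral of $e(t,r/4)$ over the points of $Y$ at distance at least $r$ from the ends. By (4.6), the other points contribute $O(Er/R)$. ∎

**Lemma 4.3.** *Let $b\ge\mu^2$ be a function with $b(s)\le4(b(t)+|s-t|)$, and let $R_0\le1$. Suppose that $(t,R)$ is $Q$-compatible whenever $|t|\le2R_0$ and $b(t)/(2Q)\le R\le R_0/Q^2$. Put*
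$$\mathfrak B_0=\int_{-2R_0}^{2R_0}e(t,b(t))\,dt,\qquad E_0=E(0,2R_0).$$
*Then, for $\rho\le R_0/8$,*

$$\int_{|t|\le R_0/2,\ b(t)\le\rho}e(t,\rho)\,dt\le Q^9\bigl(\mathfrak B_0+(\rho/R_0)^{1/4}E_0\bigr).\tag{4.9}$$

*Proof.* Let $r_0(t)$ be the largest power of two not exceeding $b(t)/Q^3$. Put $\omega(t)=(1-|t|/R_0)_+^2$. For powers of two $r\le R_0$, define
$$\mathcal A(r)=\int_{r_0\le r}\omega(t)\,e(t,r/4)\,dt.$$
Only $O(\kappa)$ of these numbers are nonzero. Fubini's theorem gives the crude bound

$$\int_{|t|\le3R_0/2}e(t,\rho)\,dt\le C(R_0/\rho)E_0\qquad(\rho\le R_0/2).\tag{4.10}$$

Let $r\le R_0/Q^4$. Telescoping over powers of two gives
$$\int_{r_0\le r}\omega\,(S_r*\bar u)\cdot\bar v=\int_{r_0\le r}\omega\,(S_{r_0(t)}*\bar u)\cdot\bar v-\sum_{\rho<r}\int_{r_0\le\rho}\omega\,\bigl((S_\rho-S_{2\rho})*\bar u\bigr)\cdot\bar v.$$
The first term on the right is at most $\Pi Q^3\mathfrak B_0$. This follows from Fubini's theorem, because $0.15\,b(t)\le b(s)\le5b(t)$ when $|s-t|\le b(t)/10$.

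For the term of scale $\rho$, take a chain with constant $R=Q^2\rho$. On each link, the integral of the absolute value of the unweighted integrand is at most $\Pi Q^2E(s_k,R)$. Two kinds of links contribute.

- *Links on which both $r_0\le\rho$ and $r_0>\rho$ occur.* Here $b$ is comparable to $QR$, so $E(s_k,R)\le CQ^2\int_Ye(t,b(t))\,dt$. Together these links contribute at most $\Pi Q^4\mathfrak B_0$.

- *Links on which $r_0\le\rho$ everywhere.* Their windows are compatible. The oscillation of $\omega$ on such a link is at most $Q^{-3}\min_Y\omega+2Q^3(R/R_0)^2$. Replace $\omega$ by its minimum and use (4.7). Since $E(s_k,R)\le C\int_Ye(t,2R)\,dt$, bound (4.10) shows that the total is at most $\Pi Q^{-1}\mathcal A(8R)+\Pi Q^5(R/R_0)E_0$.

The second inequality in (4.7) shows in the same way that the left side is at least $c_0\mathcal A(r)$, minus the same errors with $\rho=r$. Therefore
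$$\mathcal A(r)\le\Pi Q^7\Bigl(\mathfrak B_0+\frac r{R_0}E_0\Bigr)+\frac\Pi Q\max_{\rho\le r}\mathcal A(8Q^2\rho).$$

Let $\mathfrak m$ be the maximum of $\mathcal A(r)/(\mathfrak B_0+(r/R_0)^{1/4}E_0)$. Use the last inequality for $r\le R_0/Q^4$, and (4.10) for larger $r$. We get
$$\mathfrak m\le\Pi Q^7+\Pi Q^{-1/2}\mathfrak m.$$
Hence $\mathfrak m\le Q^8$ when the exponent of $Q$ is large. Choosing $r\in[4\rho,8\rho)$ gives (4.9). ∎

### 4.3. The error bound

We return to the solutions of (P) and (D). From now on, put
$$b=\frac{h}{8n^{7/10}},\qquad\mathfrak B=\int_0^Te(t,b(t))\,dt,\qquad\mathfrak G=\int_0^Te\bigl(t,2h(t)/\sqrt n\bigr)\,dt.$$

**Lemma 4.4.** *We have $c_0\mathfrak B\le J^*(w)-J(z)+\Pi n^{-1/10}\mathfrak G+n^C\mu$.*

*Proof.* Put $Q_1=n^{1/10}$, $R=h/\sqrt n$ and $r=R/Q_1^2$. Cover each component of the core by a chain. Write $r_k=r(s_k)$ and $E_k=E(s_k,R_k)$, so that $\sum E_k\le C\mathfrak G$. Consecutive $r_k$ have ratio $1+o(1)$.

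Remark 4.1 and Lemma 4.2 apply with $Q_1$ in place of $Q$. It therefore suffices to prove

$$J^*(w)-J(z)=\sum_k\int_{s_k}^{s_{k+1}}(S_{r_k}*u)\cdot v+O\Bigl(\frac\Pi{Q_1}\sum_kE_k+n^C\mu\Bigr).\tag{4.11}$$

We do so by smoothing $u^\circ$ while keeping the primal equation and the objective value.

*The smoothing operation.* Let $f$ be a distribution of bounded order and size $\mu^{-C}$ with $\mathbf Af=c$. Let $\beta$ be a basis, and let $\chi=O_r(1)$ be a cutoff near the middle of a chart. Put
$$\zeta_i=\chi f_i-S_r*(\chi f_i)\quad(i\in\beta),\qquad\zeta_j=\sum_{i\in\beta}H_{ji}\zeta_i\quad(j\notin\beta).$$
Then $\mathbf A\zeta=0$ in the chart.

Each $\zeta_i$ has $N$ vanishing moments. It therefore annihilates, up to a negligible error, functions that are holomorphic and $O(\mu^{-C})$ near the chart. So $\zeta_j$ is negligible beyond distance $r$ from the interval carrying $\chi$, and we cut it off there. By transposing $H_{ji}$, we see that $\zeta_j$ annihilates such functions too. These include $a$ and $K(t,\cdot)$ for later $t$. Thus $f-\zeta$ solves the primal equation on all of $[0,T]$ and has the same objective as $f$, up to negligible terms that are smooth on each piece.

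Suppose $\chi=1$ within $2r$ of $t$. Near $t$, the function $f_j-\sum H_{ji}(\chi f_i)$ agrees with a function holomorphic on $\mathbb D$, and $S_r$ reproduces it. Hence, up to negligible terms,

$$(f-\zeta)_i=S_r*f_i,\qquad(f-\zeta)_j=S_r*f_j+\sum_{i\in\beta}[H_{ji},S_r*](\chi f_i)\quad\text{at }t.\tag{4.12}$$

By (F), $H_{ji}$ agrees at scale $r$ with a constant multiple of $D^{o_{ji}}$, up to a relative error $O(r/d)$. That multiple commutes with convolution. So the kernel of the commutator is
$$O_r\bigl((r/d)\,|\sigma_{ji}|\,r^{-o_{ji}-1}\bigr)$$
in both variables, and it is negligible for $|t-s|>2r$.

*First pass.* Apply the operation to $u^\circ$ at every $s_k$. Take $\chi=1$ within $20r_k$ of $s_k$ and $\chi=0$ beyond $21r_k$. Use a basis adapted to $(U^k,r_k)$, where $U^k=U(s_k,30r_k)$.

By (4.12), (4.1) and (2.4), the result $u'$ is $O_r(U^k/r)$ within $18r_k$ of $s_k$. The correction at $s_k$ is supported within $23r_k$. By transposition and the same two bounds, its action on test functions $O_r(1)$ is at most $\Pi U^k$ in each component.

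*Second pass.* Apply the operation to $u'$ on every link. Take $\chi=0$ within $5r_k$ of the ends and $\chi=1$ beyond $6r_k$. Use a basis adapted to $(U,r_k)$, where $U=U(s_k,R_k)$.

The transitions of $\chi$ lie where $u'$ is already smooth, and (4.12) applies on the rest of its support. So the result $\hat u$ is $O_r(\mu^{-C})$ along the chain. By (4.6) and (2.4), on the link we have
$$|\hat u-S_{r_k}*u|\le\begin{cases}\Pi U/R_k&\text{within }30r_k\text{ of the ends},\\ \Pi U/d&\text{elsewhere}.\end{cases}$$
Pairing this difference with $v$ costs at most $\Pi(r_k/R_k+R_k/d)E_k\le\Pi E_k/Q_1$.

At the two ends of each chain we modify these choices. In the first pass we use the basis formed by the $z$-indices, whose tableau $-A$ is bounded. On the end links we use the weight vector $R_k\mathbf 1$. Then $|\hat u|\le\Pi$ on the end links and off the chains, a set of measure $O(Z\mu)$.

Now apply (2.1) to $\hat u$ and $v^\circ$, and use (4.1) to replace $v^\circ$ by $v$ along the chains. This proves (4.11). ∎

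**Proposition 4.1.** *Let $\lambda\ge\varepsilon$, $\Gamma>0$ and $M\le n^{1/200}$. Suppose that $\mathcal P$ refines a partition $\mathcal P'$ all of whose indicators are at most $2\lambda$. Then*
$$\Gamma\le n^{-1/20}\lambda,\qquad\text{and}\qquad\mathfrak B\le n^{-1/20}\lambda\ \text{ on }\ \mathcal U\times\mathcal V.$$

*Proof.* Let $I\in\mathcal P'$ meet the core. By Remark 4.1, Lemma 4.3 applies around $t_I$ with $R_0=|I|$. By Remark 3.1, $E_0\le2m\lambda$. Summing (4.9) over these cells and over $O(\kappa)$ dyadic scales gives
$$\mathfrak G\le\Pi Q^9M(\mathfrak B+\lambda)+n^C\mu.$$
Insert this into Lemma 4.4 and absorb the term in $\mathfrak B$. We obtain
$$\tfrac12c_0\mathfrak B\le\int\tilde c\cdot w-\int\tilde a\cdot z+n^{-1/15}\lambda.$$
The difference of the integrals equals $-\Gamma$ for an optimal pair, so $\Gamma\le n^{-1/15}\lambda$. It is at most $\Gamma$ throughout $\mathcal U\times\mathcal V$, which bounds $\mathfrak B$. ∎

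## 5. The number of cells that need refinement

Fix an initial cell $I_0$ that meets the core, and use the chart at its center. Write $5I_0$ for the concentric interval five times as long. Let $\alpha<\alpha'$ be mesh points in $5I_0$ with $\ell=\alpha'-\alpha\ge h(\alpha)$. We call them *matched* if the following hold.

- **(M1)** The values of $h(t)$, and of each $U_i(t,b(t)/2)$, at $\alpha$ and $\alpha'$ agree within a factor of two.
- **(M2)** For every relation and every $l$, $|X_l(\alpha)-X_l(\alpha')|\le\eta|X_l(\alpha)|$ up to a negligible term.
- **(M3)** For every relation, the oscillation of $\gamma$ on $[\alpha,\alpha']$ is at most $\Pi\eta\,W([\alpha,\alpha'],\ell)/\ell$.

**Lemma 5.1.** *If $\alpha,\alpha'$ are matched and $I$ is a cell with $5I\subset[\alpha,\alpha']$, then $E(t_I,2|I|)\le Q^{60}\mathfrak B$.*

*Proof.* Extend $\bar u$, $\bar v$ and $b/16$ periodically from $[\alpha,\alpha')$. We apply Lemma 4.3 to these extensions with $R_0=Q^{40}\ell$. By (M1), the extension of $b/16$ satisfies the required inequality, and all test functions that occur are resolved on each period.

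*Compatibility.* Take $t_*=\alpha$ and sum (4.3) over the periods. Freezing the coefficients has relative cost at most $\Pi Q^{40}/Z$. The boundary terms combine at each junction into
$$\sum_l\bigl(X_l(\alpha)-X_l(\alpha')\bigr)G^{(l)}.$$

Suppose first that $R\le\ell$. At most two junctions occur, and by (M2) and (4.4) they have relative cost $\Pi\eta$. Every point of the support of $G$ lies in an interval of length $R/2$ contained in both the window and one period. So (4.4) gives the term $\int\gamma G$ a relative cost $\Pi Q^{-3}$.

Suppose next that $R>\ell$. The window contains a full period, and $\rho,R,\ell$ agree within factors $Q^C$. Since $\int G=0$, we may subtract a constant from $\gamma$. Conditions (M2) and (M3), with (4.4), then give a relative cost $\Pi Q^C\eta$.

In both cases (4.5) holds by the choice of $\eta$ and $Z$.

*The finest scale.* Away from the junctions, each period contributes $O(\mathfrak B)$ to $\mathfrak B_0$. At a junction, masses near $\alpha$ are also multiplied by masses near $\alpha'$. By (M1), the contribution there is at most
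$$C\bigl(E(\alpha,b(\alpha)/2)+E(\alpha',b(\alpha')/2)\bigr)\le C\mathfrak B,$$
where $E$ refers to the original pair. Thus $\mathfrak B_0\le CQ^{40}\mathfrak B$.

*Conclusion.* For $\rho=\ell$, periodicity makes the left side of (4.9) equal to $E_0/2$. The coefficient of $E_0$ on the right is $Q^{-1}$. Hence $E_0\le CQ^{49}\mathfrak B$. Now apply (4.9) with $\rho=3|I|$, and use $E(t_I,2|I|)\le C\int_Ie(t,3|I|)\,dt$. ∎

Conditions (M1) and (M2) involve boundedly many numbers. Condition (M3) is harder to arrange, because the memory $g_s$ ranges over a space of infinite dimension. We obtain it by counting complex zeros.

**Lemma 5.2.** *There is an exponent $C_1$, independent of the choices of $Z$ and $n$, with the following property when $Z$ is large. Any $\kappa^{C_1}$ mesh points $\alpha_k\in5I_0$ with $\alpha_{k+1}-\alpha_k\ge h(\alpha_k)$ include a matched pair.*

*Proof.* The numbers in (M1) lie between $\mu^C$ and $C$. The numbers $X_l(\alpha_k)$ and $\gamma(\alpha_k)$ are at most $\mu^{-C}$ in modulus. Classify the former dyadically. Classify the latter by sign and up to a factor $1+\eta$, with one class for moduli below $2^{-\kappa^{3/2}}$.

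There are polynomially many classes. So we may keep $N_1$ points, where $N_1$ is any prescribed power of $\kappa$, that satisfy (M1) and (M2) pairwise. For each relation there is also a constant $\gamma_0$ such that, at these points,
$$|\gamma-\gamma_0|\le\epsilon_0:=\eta|\gamma_0|+2^{-\kappa^{3/2}}.$$

Fix one relation. We show that any $k$ of the points include at least $\sqrt k/(2N)$ that satisfy (M3) pairwise for this relation. Applying this to each relation in turn proves the lemma. We may assume $\sqrt k\ge2N$.

Let $R_*$ be the radius of $\mathbb D$. Add $(2(t-t_0)/R_*)^N-\gamma_0$ to every $g_s$, and hence to $\gamma$. This changes oscillations on $5I_0$ negligibly and preserves (4.2). Now $|\gamma|\le2\epsilon_0$ at our points. By Rouché's theorem, every $g_s$ has exactly $N$ zeros in $\mathbb D$. Its modulus on $\partial\mathbb D$ is at least $2^{N-1}$.

Call $\max_Y|\gamma|$ the *height* of an interval $Y$. Give each gap $Y$ between consecutive points two numbers: its height and $100N_1^2\nu(Y)$. A pair of points has *type I* if the largest of all these numbers between them is attained by a number of the second kind. Otherwise it has *type II*.

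All pairs that straddle a gap with the overall largest number have the same type, if ties are resolved in favor of the second kind. Split at that gap and use induction. This familiar argument for cographs shows that the sizes of the largest all-I subset and the largest all-II subset have product at least $k$. So one of them has at least $\sqrt k$ points.

For a pair of type I, (4.2) bounds the height by $CN_1^2Z^{-1}W/\ell$. This gives (M3) when $Z$ is large.

It remains to treat a set of type II. Every interval $Y$ between two of its points satisfies

$$\nu(Y)\le\operatorname{height}(Y)/(100N_1).\tag{5.1}$$

Select $N+1$ of these points, equally spaced in index and as far apart as possible. If one of the $N$ resulting gaps has height below $16\epsilon_0$, the points in that gap satisfy (M3) by (4.4), and there are enough of them. We show that the alternative is impossible.

Assume that all $N$ heights are at least $16\epsilon_0$, and put $\tau=1/(10N_1)$.

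*Claim.* Let $Y$ be spanned by $j$ consecutive selected points. Let $g$ be one of the functions $g_s$, and let $0<y<2^{N-1}$. Suppose that $\operatorname{height}(Y)\le(1-\tau)y$ and that $\sup_{\mathbb D}|g-g_s|<\tau y$ for all $s\in Y$. Then the component $\Omega$ of $\{|g|<y\}$ containing $Y$ contains at least $j$ zeros of $g$.

For $j=1$ this is the minimum modulus principle. Let $j>1$, let $O$ be the height of $Y$, and take $g^\flat=g_s$ for some $s\in Y$. By Rouché's theorem, $g^\flat$ and $g$ have equally many zeros in $\Omega$.

There are at most $N_1$ gaps. So we can choose $y'\in[O/4,O/2]$ such that no gap has height between $(1-\tau)y'$ and $(1+\tau)y'$. The higher gaps split the $j$ points into at least two groups. Each group spans an interval of height at most $(1-\tau)y'$. For single points this follows from $2\epsilon_0\le O/8$. By (5.1), $\nu(Y)<\tau y'$. So the induction hypothesis applies to each group, with $g^\flat$ and $y'$.

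The resulting components lie in $\Omega$, because $|g^\flat|>y'$ on $\partial\Omega$. Each is simply connected by the maximum principle and is symmetric under conjugation. It therefore meets the real axis in an interval. Each separating gap contains a point where $|g^\flat|>y'$, so the components are distinct. Adding their zeros proves the claim.

Apply the claim to all $N+1$ selected points, with $y$ twice their total height and $g=g_s$ for a point $s$ in their span. This gives $N+1$ zeros in $\mathbb D$, a contradiction. ∎

**Proposition 5.1.** *Under the hypotheses of Proposition 4.1, at most $\kappa^{C_2}$ cells have $\iota(I)>\lambda$. The exponent $C_2$ does not depend on the choice of $n$.*

*Proof.* For each such cell, choose a pair in $\mathcal U\times\mathcal V$ that attains its indicator. Let $(u,v)$ be the average of these pairs. By convexity it lies in $\mathcal U\times\mathcal V$. By positivity, every such cell satisfies
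$$E(t_I,2|I|)>\lambda/M^2.$$

These cells have length at least $\varepsilon/C$, so they lie in the core. There are $O(Z\kappa)$ initial cells and $O(\kappa)$ possible lengths. Suppose the number of our cells exceeds $CZ\kappa^{C_1+2}$. Then $\kappa^{C_1}$ of them have the same length, lie in one initial cell, and have disjoint enlargements $5I$.

The left endpoints of these enlargements are mesh points at which $h\le3|I|$. By Lemma 5.2, two of them are matched. Lemma 5.1 and Proposition 4.1 then give
$$\lambda/M^2<Q^{60}n^{-1/20}\lambda.$$
This is false, since $M^2\le n^{1/100}$ and $n\gg Q$. ∎

## 6. Computational procedure and a counterexample

### 6.1. The procedure

- **Step 1.** Form the initial partition and set $\lambda=1/2$.
- **Step 2.** Solve (P) and (D). If $\Gamma\le\varepsilon/2$, return the pair from Proposition 3.1.
- **Step 3.** Compute the indicators. If some exceed $\lambda$, bisect all those cells. Otherwise replace $\lambda$ by $\lambda/2$. Return to Step 2.

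**Theorem 6.1.** *Fix a problem that satisfies (A1), (A2) and (F). There is a constant $C$, depending on the problem, such that the following hold for every $\varepsilon=2^{-\kappa}$ with integer $\kappa\ge2$.*

(i) *There are feasible solutions $z$ of (CLP) and $w$ of (DCLP) with*
$$0\le J^*(w)-J(z)\le\varepsilon.$$
*Both are piecewise polynomials with at most $\kappa^C$ pieces, each of degree at most $\kappa^C$.*

(ii) *If (A3) also holds, such a pair can be computed in at most $\kappa^C$ bit operations. In particular, the common optimal value is a polynomial-time computable real number.*

*Proof.* It suffices to treat large $\kappa$. Call the iterations with one value of $\lambda$ a *stage*. At the start of each stage all indicators are at most $2\lambda$. For the first stage this follows from $\iota(I)\le C|I|$.

By Remark 3.1, a cell bisected after the first iteration of a stage is a child of a cell bisected in the preceding iteration. While $\lambda\ge\varepsilon$, only cells of length at least $\varepsilon/C$ are bisected. So each stage has $O(\kappa)$ iterations, and all cells keep length at least $\mu/2$.

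As long as $M\le n^{1/200}$, Proposition 5.1 shows that each iteration adds at most $\kappa^{C_2}$ cells. During the first $\kappa$ stages we therefore have
$$M\le CZ\kappa+C\kappa^{C_2+2}.$$
This bound does not involve $n$. Choose the exponent of $n$ so that the bound is below $n^{1/200}$. By induction, the restriction on $M$ then holds throughout.

By Proposition 4.1, the procedure stops no later than the start of the stage $\lambda=\varepsilon$. Proposition 3.1(i) now proves (i).

For (ii), Proposition 3.1(ii) bounds the cost of each iteration. The initial partition also requires the turning points to within $\mu$. Each $\delta_\beta$ is a rational expression in finitely many derivatives of the data. So the turning points are isolated zeros of polynomial-time computable analytic functions, and such zeros are polynomial-time computable [10]. ∎

### 6.2. A problem without the Fuchs condition

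**Theorem 6.2.** *There is a problem with four variables, six constraints and integer polynomial data of degree at most two that satisfies (A1)–(A3) and has the following property. If a feasible $\varepsilon$-optimal solution has $k$ polynomial pieces of degree at most $l$, then*
$$k(l+1)=\Omega(\varepsilon^{-1/4})\qquad\text{as }\varepsilon\to0.$$

*Proof.* Let $T=1$, $\theta=1-t$ and $z=(z',z'')\in\mathbb R^2\times\mathbb R^2$. Let $\Sigma$ be the sum of the four components, and let $\mathsf J$ be the rotation of $\mathbb R^2$ by a right angle. Put
$$\xi(t)=(1,0)^\top+\int_0^t(z'-z''),\qquad\varrho=\theta^2(z'-z'')-(\mathsf J-2\theta)\xi.$$
Maximize $\int_0^1\Sigma$ over $z\ge0$, subject to
$$z_i'+z_i''\le3,\qquad\pm\varrho_i\le4(6-\Sigma)-2\int_0^t(6-\Sigma)\qquad(i=1,2).$$
In the last four rows, the entries of $B$ lie in $[3,5]$, those of $K$ lie in $[0,4]$, and those of $c$ are at least $10$. Thus (A1)–(A3) hold.

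The spiral
$$\xi_*=\theta^2\exp\bigl((\theta^{-1}-1)\mathsf J\bigr)(1,0)^\top$$
has $\varrho=0$ and $|D\xi_*|\le3$. So $z'=(3\cdot\mathbf 1+D\xi_*)/2$ and $z''=(3\cdot\mathbf 1-D\xi_*)/2$ are feasible, and the optimal value is $6$.

An $\varepsilon$-optimal solution has $\int(6-\Sigma)\le\varepsilon$, and hence $\int|\varrho|\le6\varepsilon$. Moreover,
$$D\Bigl(\theta^{-2}\exp\bigl(-(\theta^{-1}-1)\mathsf J\bigr)\xi\Bigr)=\theta^{-4}\exp\bigl(-(\theta^{-1}-1)\mathsf J\bigr)\varrho.$$
It follows that $|\xi-\xi_*|\le\theta^2/2$ whenever $\theta\ge(12\varepsilon)^{1/4}$.

In this range, $\xi_1$ alternates in sign at the $\Omega(\varepsilon^{-1/4})$ points where $\theta^{-1}-1$ is a multiple of $\pi$. So its derivative $z_1'-z_1''$ changes sign $\Omega(\varepsilon^{-1/4})$ times. A function with $k$ polynomial pieces of degree at most $l$ changes sign at most $k(l+1)$ times. ∎
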